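# SEPARABLE REDUCTION OF STABLE AND CONVERSE FENCHEL DUALITY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which duality properties of the problem $\inf_{x\in X}\{f(x)+g(Ax)\}$ can be decided on separable subspaces. Here $f$ and $g$ are proper convex functions on Banach spaces $X$ and $Y$, and $A$ is a continuous linear operator. Stable strong duality and stable total duality always can. For lower semicontinuous data with a feasible dual, we show that the set of shifts at which converse Fenchel duality holds is determined by a rich family of separable subspaces, for all $Y$ and all such data, if and only if $X$ is weakly Lindelöf determined. If $X$ is a dual space or has a projectional skeleton, the same condition characterizes the separable reduction of stable converse duality, and the counterexamples have a Lipschitz objective and one linear constraint. Stable converse duality always passes to suitable subspaces of density at most the continuum, and this bound is optimal in the dual of every non-Asplund space.

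**Key words.** stable Fenchel duality, converse duality, separable reduction, weakly Lindelöf determined space

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 46B26

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ proper convex functions, and $A:X\to Y$ a continuous linear operator with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. We call $(f,g,A)$ a *triple*. A tilt $p\in X^*$ gives the dual pair

$$(P_p)\quad\inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\},\qquad (D_p)\quad\sup_{y^*\in Y^*}\{-f^*(p-A^*y^*)-g^*(y^*)\},$$

and a shift $q\in Y$ gives the dual pair

$$(CP_q)\quad\inf_{x\in X}\{f(x)+g(Ax+q)\},\qquad (CD_q)\quad\sup_{y^*\in Y^*}\{\langle y^*,q\rangle-f^*(-A^*y^*)-g^*(y^*)\}.$$

*Strong duality* holds at $p$ if the first pair has equal values and $(D_p)$ is solvable. *Converse duality* holds at $q$ if the second pair has equal values and $(CP_q)$ is solvable.

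Extending work of Boţ and Wanka [3] and Burachik, Jeyakumar, and Wu [4], Li, Fang, López, and López [14] characterized three stable forms of these properties. Strong duality at every $p$ is equivalent to an epigraph condition $(CC)_A$ [14, Theorem 4.6]. Strong duality at every $p$ for which $(P_p)$ is solvable is equivalent to the global Moreau–Rockafellar formula [14, Theorem 5.2]. Converse duality at every $q$ is equivalent to a parallel condition, the converse $(CC)_A$ [14, Theorem 6.6]. For lower semicontinuous (lsc) data, converse duality can even be rewritten as strong duality for a problem posed in the weak\* duals (see [3] and [14, section 6]).

Since these conditions are necessary as well as sufficient, one can improve on them only by making them easier to test. A standard way to do so is *separable reduction*. It is available for Fréchet subdifferentiability [6, 7], metric regularity [8], and many other properties [2, 5]. We do not know of such a study for the conditions of [14].

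There is an elementary reason to expect an obstruction. In $L^\infty[0,1]$, minimize $\int_0^1 2t\,x(t)\,dt$ subject to $0\le x\le1$ and $\int_0^1x=q$. For $q\in[0,1]$ the unique solution is the characteristic function of $[0,q]$. These solutions are at mutual distance one, so no separable subspace contains all of them. This example relies on a continuum of separated solutions and says little about other spaces.

In this paper we determine how far separable reduction extends. It always works for $(CC)_A$ and for the Moreau–Rockafellar formula (Theorem 3.1). For lsc data with a feasible dual, it works for the set of shifts with converse duality exactly when $X$ is weakly Lindelöf determined (Theorem 4.3). Among dual spaces and spaces with a projectional skeleton, the same class is the exact limit for the converse $(CC)_A$ itself, even with $Y=\mathbb R$ (Theorem 5.5). In particular, reduction fails in $\ell^1(\omega_1)$ and in $C[0,\omega_1]$, whatever the size of the continuum $\mathfrak c$. Finally, the least density to which the converse $(CC)_A$ can always be reduced is $\mathfrak c$ (Theorem 5.6). Thus, in Banach spaces, the two sides of the theory in [14] are not symmetric.

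Several ingredients have earlier sources. The extension argument in section 3 is in the spirit of Sims and Yost [16], and Lemma 4.2 adapts the usual construction of projections in nonseparable spaces (see [9, 13]). Coding descriptive set theory into attainment problems goes back to Kaufman [11] (see also Kurka [12]). In section 5 we combine this idea with a transfinite form of James's triangular systems and the classical ranks of well-founded relations.

## 2. Notations and preliminary results

We write $\delta_C$ for the indicator function of a set $C$, $B_X$ for the closed unit ball, and $\omega_1$ for the first uncountable ordinal. Products carry the sum norm. For a triple we put

$$\Phi(x,y):=f(x)+g(Ax+y),\qquad \varphi(y):=\inf_{x\in X}\Phi(x,y).$$

Then $\Phi^*(p,y^*)=f^*(p-A^*y^*)+g^*(y^*)$. Let $v$ be the value of $(P_p)$. If $v=-\infty$, strong duality at $p$ is trivial. Otherwise it holds if and only if there is a *multiplier* $y^*\in Y^*$ such that

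$$\Phi(x,y)-\langle p,x\rangle-\langle y^*,y\rangle\ge v\quad\text{for all }(x,y).\tag{2.1}$$

The triple is *dual feasible* if $0\in\operatorname{dom}f^*+A^*(\operatorname{dom}g^*)$, as is the case when $f,g\ge0$. Then $\varphi$ has a continuous affine minorant, and the value of $(CD_q)$ is $\varphi^{**}(q)=\operatorname{cl}\varphi(q)$, where $\operatorname{cl}\varphi$ is the lsc hull. The set of shifts with converse duality is therefore

$$S:=\{q\in Y:\ \Phi(x,q)\le\operatorname{cl}\varphi(q)\text{ for some }x\in X\}.\tag{2.2}$$

As in [14], a shift with $\operatorname{cl}\varphi(q)=+\infty$ belongs to $S$. The converse $(CC)_A$ means that $S=Y$.

By a *pair* $(X_0,Y_0)$ we mean closed subspaces $X_0\subseteq X$ and $Y_0\subseteq Y$. It is *admissible* if $AX_0\subseteq Y_0$ and $X_0$ meets $\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$. Restricting $f,g,A$ to an admissible pair gives a *subtriple*, whose associated objects are denoted by $\varphi_0$ and $S_0$. Dual feasibility passes to subtriples.

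Following [2], a family of separable pairs is *rich* if

- every separable pair is contained in a member, and
- $(\operatorname{cl}\bigcup X_n,\operatorname{cl}\bigcup Y_n)$ is a member for every increasing sequence $(X_n,Y_n)$ of members.

Countable intersections of rich families are rich [2]. The admissible separable pairs form a rich family, and so do the separable pairs containing a given one. The following lemma is standard.

**LEMMA 2.1.** *Let $D\subseteq X\times Y$, and let $\rho$ be a continuous seminorm on $X\times Y$. The separable pairs such that*

$$\inf\{\rho(e-d):d\in D\cap(X_0\times Y_0)\}=\inf\{\rho(e-d):d\in D\}\quad\text{for all }e\in X_0\times Y_0\tag{2.3}$$

*form a rich family.*

*Proof.* We may assume $D\neq\emptyset$. Given a separable pair, take a countable dense set of points $e$ in it. For each such $e$, adjoin to the pair the components of a minimizing sequence for the right-hand side of (2.3). Repeat this countably many times and take closures. The resulting pair satisfies (2.3) on a dense set, hence everywhere, since both sides are Lipschitz in $e$. The same density argument applies to increasing sequences of members. □

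A Banach space $X$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset $G$ such that each $x^*\in X^*$ is nonzero at only countably many points of $G$ (see [1, 9]). All weakly compactly generated spaces, in particular all reflexive spaces, are WLD.

A *projectional skeleton* [13] is a family $(P_s)_{s\in\Sigma}$ of bounded projections with separable ranges, indexed by a directed partially ordered set, with the following properties:

- $X=\bigcup_sP_sX$;
- $P_sP_t=P_tP_s=P_s$ whenever $s\le t$;
- every increasing sequence $(s_n)$ has a supremum $s$, and $P_sX=\operatorname{cl}\bigcup_nP_{s_n}X$.

For example, the spaces $L^1(\mu)$ and $C[0,\omega_1]$ have one. A Banach space is *Asplund* if all its separable subspaces have separable duals. We use two known results.

**THEOREM 2.2** (see [13, 10]). (i) *$X$ is WLD if and only if it has a projectional skeleton with $X^*=\bigcup_sP_s^*X^*$.*

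(ii) *The dual of an Asplund space has a projectional skeleton.*

We also use the sandwich theorem: if a continuous concave function lies below a proper convex function, then some continuous affine function lies between them.

## 3. Stable and total Fenchel duality

This section requires neither lower semicontinuity nor any geometric assumption on the spaces.

**THEOREM 3.1.** *For every triple there is a rich family of admissible pairs on each of which the following hold:*

(i) *The subtriple satisfies $(CC)_A$ if and only if the triple does.*

(ii) *The subtriple satisfies the Moreau–Rockafellar formula globally if and only if the triple does.*

*Proof.* We use the duality formulations recalled in section 1. Put $F:=\Phi(\cdot,0)$. Consider the rich family of admissible pairs that satisfy (2.3) for $\rho(x,y)=\|x\|$ and all the sets $D=\{F<r\}\times\{0\}$, $r\in\mathbb Q$.

Fix such a pair and $p\in X_0^*$ with $v_0:=\inf_{X_0}(F-p)$ finite. Let $x\in X$, $z\in X_0$, $\varepsilon>0$, and let $r>F(x)$ be rational. By (2.3) there is $x'\in X_0$ with $F(x')<r$ and $\|x'-z\|\le\|x-z\|+\varepsilon$. Hence

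$$v_0+\langle p,z\rangle\le F(x')+\|p\|\,\|x'-z\|<r+\|p\|(\|x-z\|+\varepsilon).$$

It follows that $F\ge v_0+k$ on $X$, where

$$k(x):=\sup_{z\in X_0}\{\langle p,z\rangle-\|p\|\,\|x-z\|\}.$$

The function $k$ is concave and Lipschitz, and it equals $p$ on $X_0$. The sandwich theorem gives $\hat p\in X^*$ and $c\in\mathbb R$ with $v_0+k\le c+\hat p\le F$. On the subspace $X_0$, the first inequality forces $\hat p|_{X_0}=p$ and $c\ge v_0$. Thus $(P_{\hat p})$ has value $v_0$.

Consequently, every solution of the restricted problem solves $(P_{\hat p})$, and every multiplier for $(P_{\hat p})$ restricts to a multiplier for the restricted problem. So both properties pass from the triple to the subtriple.

Now suppose that strong duality fails at some $p\in X^*$. Then the value $v$ of $(P_p)$ is finite. For every $n$ there is $(x_n,y_n)$ with

$$\Phi(x_n,y_n)-\langle p,x_n\rangle<v-n\|y_n\|.\tag{3.1}$$

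Indeed, otherwise the sandwich theorem, applied to $v-n\|\cdot\|$ and $y\mapsto\inf_x\{\Phi(x,y)-\langle p,x\rangle\}$, would give (2.1).

Consider any admissible pair containing all $(x_n,y_n)$, a minimizing sequence for $(P_p)$, and a solution if there is one. The problem restricted to this pair has value $v$, and by (3.1) it has no multiplier. For each of the two properties that fails, we intersect our rich family with the family of pairs containing such data. This completes the proof. □

## 4. Converse Fenchel duality

We first observe that the dual values can always be preserved.

**LEMMA 4.1.** *For every dual feasible triple there is a rich family of admissible pairs on which $\operatorname{cl}\varphi_0=(\operatorname{cl}\varphi)|_{Y_0}$.*

*Proof.* Apply Lemma 2.1 with $\rho(x,y)=\|y\|$ to the sets $\{\Phi<r\}$, $r\in\mathbb Q$. If $q\in Y_0$ and $\operatorname{cl}\varphi(q)<r$, the right-hand side of (2.3) vanishes at $e=(0,q)$. So does the left-hand side, and hence $\operatorname{cl}\varphi_0(q)\le r$. The inequality $\operatorname{cl}\varphi\le\operatorname{cl}\varphi_0$ on $Y_0$ is obvious. □

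The issue is therefore attainment. Let $C\subseteq X\times Y\times\mathbb R$ be nonempty, closed, and convex. For each $e\notin C$ choose a functional $w_e$ of norm one with

$$w_e(e)-\sup_Cw_e=\operatorname{dist}(e,C),$$

and let $u_e\in X^*$ be its first component. For $e\in C$ put $u_e=0$. We regard subspaces $N$ of $X$ as subspaces of the product. If $u_e$ vanishes on $N$, then

$$\operatorname{dist}(e,C+N)=\operatorname{dist}(e,C).\tag{4.1}$$

Suppose that (4.1) holds for all $e\in X_0\times Y_0\times\mathbb R$ and that $X=X_0+N$. Then

$$(x,q,r)\in C,\ q\in Y_0\quad\Longrightarrow\quad(x_0,q,r)\in C\ \text{ for some }x_0\in X_0.\tag{4.2}$$

Indeed, choose $x_0\in X_0$ with $x-x_0\in N$. The point $(x_0,q,r)$ lies in $C+N$, so its distance from $C$ is zero.

**LEMMA 4.2.** *Let $X$ be WLD, with $G$ as in the definition, and put $N(X_0):=\operatorname{cl}\operatorname{span}(G\setminus X_0)$. For each $C$ as above there is a rich family of pairs satisfying $X=X_0+N(X_0)$ and (4.2).*

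*Proof.* Consider the separable pairs for which (4.1) holds on $X_0\times Y_0\times\mathbb R$ with $N=N(X_0)$. The space $N(X_0)$ decreases as $X_0$ increases, and both sides of (4.1) are Lipschitz in $e$. Hence this family is closed under closures of increasing unions.

To enlarge a given separable pair to a member, take a countable dense set of points $e\in X_0\times Y_0\times\mathbb R$. Adjoin to $X_0$ the countably many elements of $G$ at which some $u_e$ is nonzero. Repeat this countably many times and take the closure. Each $u_e$ used then vanishes on the final $N(X_0)$. So the family is rich.

Intersect it with the corresponding family for $C=\{0\}$. On the intersection, $\|x_0\|\le\|x_0+x'\|$ for all $x_0\in X_0$ and $x'\in N(X_0)$. Therefore $X_0+N(X_0)$ is closed. It contains $G$, so it equals $X$, and (4.2) follows. □

The next theorem shows that the hypothesis on $X$ is necessary.

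**THEOREM 4.3.** *For a Banach space $X$ the following statements are equivalent:*

(i) *$X$ is WLD.*

(ii) *For every Banach space $Y$ and every dual feasible triple with $f$ and $g$ lsc, there is a rich family of admissible pairs on which $S_0=S\cap Y_0$.*

*Proof.* (i) ⇒ (ii) Intersect the families of Lemma 4.1 and Lemma 4.2, the latter for $C=\operatorname{epi}\Phi$. Let $q\in Y_0$ and $r:=\operatorname{cl}\varphi(q)=\operatorname{cl}\varphi_0(q)$. If $r=+\infty$, then $q$ belongs to both $S$ and $S_0$. Otherwise $r$ is real, and (2.2) and (4.2) show that $q\in S$ if and only if $q\in S_0$.

(ii) ⇒ (i) Let $Y:=\ell^\infty(B_{X^*}\times\mathbb N)$, with unit vectors $e_{u,n}$, and define

$$(Ax)(u,n):=\frac{\langle u,x\rangle}{n},\qquad f:=\delta_{B_X},\qquad g:=\delta_{\{y:\ y(u,n)\le1/n\text{ for all }u,n\}}.$$

Let $\mathcal R$ be the intersection of the rich families given by (ii) and Lemma 4.1. Let $\Sigma$ consist of all $s=(X_0,Y_0,F)$ such that

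- $(X_0,Y_0)\in\mathcal R$, and $F\subseteq B_{X^*}$ is nonempty, countable, and symmetric;
- $\|x\|=\sup_{u\in F}\langle u,x\rangle$ for all $x\in X_0$;
- $e_{u,n}\in Y_0$ for all $u\in F$ and $n\in\mathbb N$.

Order $\Sigma$ by componentwise inclusion. By enlarging the components in turn countably many times, we see that any separable pair and any countable subset of $B_{X^*}$ are contained in some $s\in\Sigma$. In particular, $\Sigma$ is directed. An increasing sequence in $\Sigma$ has the supremum $(\operatorname{cl}\bigcup X_n,\operatorname{cl}\bigcup Y_n,\bigcup F_n)$.

Fix $s\in\Sigma$ and $x\in B_X$. Enumerate $F$ as $(u_n)$, with repetitions if necessary, and put

$$q:=\sum_{n=1}^\infty\frac{1-\langle u_n,x\rangle}{n}\,e_{u_n,n}.$$

The series converges in norm, so $q\in Y_0$. Moreover $\Phi(x,q)=0$. Since $\Phi\ge0$, we get $q\in S$ and $\operatorname{cl}\varphi_0(q)=\operatorname{cl}\varphi(q)=0$. By (ii), there is $x_0\in X_0$ with $\Phi(x_0,q)=0$.

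The constraint with index $(u_n,n)$ now reads $\langle u_n,x_0\rangle\le\langle u_n,x\rangle$. As $F$ is symmetric, $x-x_0$ belongs to $F_\perp:=\bigcap_{u\in F}\ker u$. Since $F$ norms $X_0$, it follows that $X=X_0\oplus F_\perp$ and that the projection $P_s$ onto $X_0$ along $F_\perp$ has norm at most one.

As $s$ increases, the ranges increase and the kernels decrease. Hence $(P_s)_{s\in\Sigma}$ is a projectional skeleton. Finally, $P_s^*u=u$ for $u\in F$, and every $u\in B_{X^*}$ belongs to some $F$. By Theorem 2.2(i), $X$ is WLD. □

**COROLLARY 4.4.** *Let $X$ be WLD, and let $(f,g,A)$ be dual feasible with $f$ and $g$ lsc. There is a rich family of admissible pairs on each of which the subtriple satisfies the converse $(CC)_A$ if and only if the triple does.*

*Proof.* Use Theorem 4.3. If $S\ne Y$, require in addition that $Y_0$ contain a fixed point outside $S$. □

## 5. Stable converse Fenchel duality

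The triple used in Theorem 4.3 need not satisfy the converse $(CC)_A$. To show that Corollary 4.4 is sharp, we need examples in which converse duality holds at *every* shift. We shall find them with $Y=\mathbb R$, $g=\delta_{\{0\}}$, and $A=-\ell$ for some $\ell\in X^*$. In this case $(CP_q)$ is the problem

$$\inf\{f(x):\ \ell(x)=q\}.$$

Let $\Delta\subseteq[0,1]$ be the Cantor set. For a bounded family $(x_t)_{t\in\Delta}$ in $X$, put

$$K(t):=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\{x_s:\ s\in\Delta,\ |s-t|<\varepsilon\}.$$

No continuity of $t\mapsto x_t$ is assumed.

**PROPOSITION 5.1.** *Let $(x_t)_{t\in\Delta}$ be a bounded family in $X\ne\{0\}$. There are a Lipschitz convex function $f\ge0$ on $X$, a functional $\ell\in X^*$, and a separable subspace $X_1$ such that the triple $(f,\delta_{\{0\}},-\ell)$ has the following properties:*

(i) *For every $q\in\mathbb R$, both $(CP_q)$ and $(CD_q)$ are solvable and their values agree.*

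(ii) *If a closed subspace $X_0\supseteq X_1$ misses $K(t)$ for some $t\in\Delta$, then the restriction of $(CP_t)$ to $X_0$ has a finite value and no solution.*

*Proof.* Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. Put $z_t:=x_t+(t-\ell(x_t))e$, so that $\ell(z_t)=t$. For a finitely supported probability $\pi$ on $\Delta$, write $z_\pi:=\sum_s\pi(s)z_s$, and define

$$f(x):=\inf_\pi\Big\{\sum_s\pi(s)s^2+3\|x-z_\pi\|\Big\}.\tag{5.1}$$

This function is nonnegative, convex, and $3$-Lipschitz.

(i) If $\ell(x)=q$, then

$$f(x)\ge\psi(q):=\min_\pi\Big\{\sum_s\pi(s)s^2+3\Big|q-\sum_s\pi(s)s\Big|\Big\}.$$

The minimum exists because $\operatorname{co}\{(s,s^2):s\in\Delta\}$ is compact. For a minimizing $\pi$, the point $x=z_\pi+(q-\ell(z_\pi))e$ satisfies $\ell(x)=q$ and $f(x)\le\psi(q)$. Thus $\varphi=\psi$, and $(CP_q)$ is solvable. Being finite and convex on $\mathbb R$, the function $\varphi$ is subdifferentiable everywhere. This gives the remaining assertions.

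(ii) Let $t\in\Delta$ and $\ell(x)=t$. From $s^2=t^2+2t(s-t)+(s-t)^2$ and $|\ell(z_\pi)-t|\le\|x-z_\pi\|$ we obtain

$$\sum_s\pi(s)s^2+3\|x-z_\pi\|\ \ge\ t^2+\|x-z_\pi\|+\sum_s\pi(s)(s-t)^2.\tag{5.2}$$

Together with $f(z_t)\le t^2$, this shows that $\varphi(t)=t^2$.

Let $X_1$ be the closed span of $e$ and of the points $z_s$, where $s$ runs through a countable dense subset of $\Delta$. For $X_0\supseteq X_1$, the function $\varphi_0$ is finite and convex on $\mathbb R$, hence continuous. It equals $s^2$ on that dense subset, so $\varphi_0(t)=t^2$.

Suppose that $x\in X_0$ attains this value. By (5.1) and (5.2), there are $\pi_k$ with

$$z_{\pi_k}\to x\qquad\text{and}\qquad\sum_s\pi_k(s)(s-t)^2\to0.$$

The vectors $y_k:=\sum_s\pi_k(s)x_s$ differ from $z_{\pi_k}$ by bounded multiples of $e$. A subsequence of $(y_k)$ therefore converges to some $y\in x+\mathbb Re\subseteq X_0$.

For each $\varepsilon>0$, the $\pi_k$-mass of $\{s:|s-t|\ge\varepsilon\}$ tends to zero. Since $(x_s)$ is bounded, deleting this mass and renormalizing does not change the limit. Hence $y\in K(t)\cap X_0$, a contradiction. □

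It remains to construct families for which every separable subspace misses some $K(t)$. The following proposition is the main step.

**PROPOSITION 5.2.** *Suppose that there are bounded families $(a_\gamma)_{\gamma<\omega_1}$ in $X$ and $(u_\gamma)_{\gamma<\omega_1}$ in $X^*$ such that*

$$\langle u_\gamma,a_\beta\rangle=\begin{cases}1,&\beta\ge\gamma,\\0,&\beta<\gamma.\end{cases}\tag{5.3}$$

*Then there is a bounded family $(x_t)_{t\in\Delta}$ such that every separable subspace of $X$ misses some $K(t)$.*

*Proof.* Identify $\Delta$ homeomorphically with the space $2^{\mathbb N\times\mathbb N}$ of binary relations $R$ on $\mathbb N=\{1,2,\dots\}$. Call a map $w:\{0,1,2,\dots\}\to\omega_1$ a *witness* for $R$ if one of the following holds:

(a) $w(0)=0$, and for every $n\ge1$ we have $w(n)\in\mathbb N$ and $(w(n+1),w(n))\in R$;

(b) $w(0)=1$, and $w(m)<w(n)$ whenever $(m,n)\in R$.

Every $R$ has a witness, since it has either an infinite descending sequence or a rank function. Moreover, witnesses are closed under limits. Precisely, suppose that $R_j\to R$, that $w_j$ is a witness for $R_j$, and that for each $n$ we have $w_j(n)=w(n)$ for all large $j$. Then $w$ is a witness for $R$.

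Choose a witness $w_R$ for each $R$, and define

$$x_R:=\sum_{n=0}^\infty2^{-n-1}a_{\omega\cdot w_R(n)+n}.$$

Recall that each countable ordinal has a unique representation $\omega\cdot\alpha+n$ with $\alpha<\omega_1$ and $n<\omega$.

Let $X_0$ be separable. Its intersection with $\operatorname{cl}\operatorname{span}\{a_\beta:\beta<\omega_1\}$ is contained in $\operatorname{cl}\operatorname{span}\{a_\beta:\beta<\gamma_0\}$ for some $\gamma_0<\omega_1$. Let $R$ be a strict well-ordering of $\mathbb N$ of order type greater than $\gamma_0$. We claim that $X_0\cap K(R)=\emptyset$.

Suppose that $x\in X_0\cap K(R)$. By (5.3),

$$\langle u_\gamma,x\rangle=0\quad\text{for all }\gamma\ge\gamma_0.\tag{5.4}$$

Write $x=\lim_k y_k$ with $y_k=\sum_{R'}\pi_k(R')x_{R'}$, where $\pi_k$ is a finitely supported probability carried by the $1/k$-neighborhood of $R$. Then $y_k=\sum_\gamma\mu_k(\gamma)a_\gamma$ for the countably supported probability $\mu_k$ on $\omega_1$ given by

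$$\mu_k(\omega\cdot\alpha+n):=2^{-n-1}\,\pi_k\{R':w_{R'}(n)=\alpha\}.\tag{5.5}$$

We first show that no mass is lost as $k\to\infty$. By (5.3),

$$h_k(\gamma):=\langle u_\gamma,y_k\rangle=\sum_{\beta\ge\gamma}\mu_k(\beta).$$

Each $h_k$ is nonincreasing, satisfies $h_k(0)=1$, and satisfies $h_k(\lambda)=\inf_{\gamma<\lambda}h_k(\gamma)$ at limit ordinals $\lambda$. Since $(u_\gamma)$ is bounded, $h_k$ converges *uniformly* to $h(\gamma):=\langle u_\gamma,x\rangle$. So $h$ has the same three properties.

Put $\mu(\gamma):=h(\gamma)-h(\gamma+1)=\lim_k\mu_k(\gamma)$. Transfinite induction gives $\sum_{\beta<\gamma}\mu(\beta)=1-h(\gamma)$. By (5.4), $\mu$ is a probability carried by $[0,\gamma_0)$.

Fatou's lemma and (5.5) give $\sum_\alpha\mu(\omega\cdot\alpha+n)\le2^{-n-1}$ for each $n$. These sums add up to one, so equality holds for each $n$. Hence there are finite sets $H_n\subseteq[0,\gamma_0)$ such that

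$$\lim_k\pi_k\{R':w_{R'}(n)\in H_n\}=2^{n+1}\sum_{\alpha\in H_n}\mu(\omega\cdot\alpha+n)>1-2^{-n-2}.$$

Fix $j$. Since $\sum_{n\ge0}2^{-n-2}<1$, for all large $k$ some $R'$ in the support of $\pi_k$ satisfies $w_{R'}(n)\in H_n$ for all $n\le j$. We can therefore choose $R_j\to R$ with $w_{R_j}(n)\in H_n$ for $n\le j$. The sets $H_n$ are finite, so along a diagonal subsequence each coordinate of $w_{R_j}$ is eventually constant. The limit $w$ is a witness for $R$ with all values below $\gamma_0$.

As $R$ is a well-ordering, $w$ is of type (b). Thus $w$ embeds a well-ordering of type greater than $\gamma_0$ into $\gamma_0$ in a strictly increasing way, which is impossible. □

**LEMMA 5.3.** *If $X$ has a projectional skeleton and is not WLD, then $X$ admits bounded families satisfying (5.3).*

*Proof.* Countable subsets of $\Sigma$ have upper bounds, so $\Sigma_m:=\{s:\|P_s\|\le m\}$ is cofinal for some $m$. Indeed, otherwise choose for each $m$ an index $s_m$ with no element of $\Sigma_m$ above it. An upper bound of all the $s_m$ would lie in no $\Sigma_m$.

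By Theorem 2.2(i), there is $x^*\in X^*$ with $P_s^*x^*\ne x^*$ for all $s$. Thus $x^*$ does not vanish on any $\ker P_s$. Recursively choose an increasing family $(s_\gamma)_{\gamma<\omega_1}$ in $\Sigma_m$ and points $a_\gamma\in\ker P_{s_\gamma}$ such that

$$\langle x^*,a_\gamma\rangle=1,\qquad a_\beta\in P_{s_\gamma}X\quad\text{for }\beta<\gamma.$$

After passing to an uncountable subfamily and reindexing, we may assume that $(a_\gamma)$ is bounded.

Put $u_\gamma:=x^*-P_{s_\gamma}^*x^*$. This family is bounded. For $\beta<\gamma$ we have $P_{s_\gamma}a_\beta=a_\beta$. For $\beta\ge\gamma$ we have $P_{s_\gamma}a_\beta=P_{s_\gamma}P_{s_\beta}a_\beta=0$. This proves (5.3). □

Duals of non-Asplund spaces are handled by a classical Cantor scheme (cf. [17]).

**LEMMA 5.4.** *Let $X=Z^*$, where $Z$ is not Asplund. There is a bounded family $(x_t)_{t\in\Delta}$ such that every subspace of $X$ of density less than $\mathfrak c$ misses some $K(t)$.*

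*Proof.* Let $Z_0\subseteq Z$ be separable with nonseparable dual. For some $\eta>0$, the ball $B_{Z_0^*}$ contains an uncountable set $M$ whose distinct points are more than $\eta$ apart in norm. The ball is weak\* compact and metrizable. After deleting countably many points, we may assume that $M$ has no weak\* isolated points.

The norm is weak\* lsc. Hence every relatively weak\* open set meeting $M$ contains the weak\* closures of two such sets, of arbitrarily small diameter for a fixed weak\* metric, whose points are more than $\eta$ apart in norm. Iterating gives a weak\* continuous map $t\mapsto\xi_t$ from $\Delta$ into $B_{Z_0^*}$ with $\|\xi_s-\xi_t\|>\eta$ for $s\ne t$.

Extend $\xi_t$ to $x_t\in B_X$ by the Hahn–Banach theorem. By weak\* continuity, every element of $K(t)$ restricts to $\xi_t$ on $Z_0$. A subspace meeting every $K(t)$ therefore contains $\mathfrak c$ points that are more than $\eta$ apart. □

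**THEOREM 5.5.** *Suppose that the Banach space $X$ is a dual space or has a projectional skeleton. The following statements are equivalent:*

(i) *$X$ is WLD.*

(ii) *For every Banach space $Y$ and every dual feasible triple with $f,g$ lsc that satisfies the converse $(CC)_A$, the subtriples on some rich family satisfy the converse $(CC)_A$.*

(iii) *Whenever $f\ge0$ is Lipschitz and convex, $\ell\in X^*$, and $(f,\delta_{\{0\}},-\ell)$ satisfies the converse $(CC)_A$, every separable subspace is contained in a closed separable $X_0$ such that the subtriple on $(X_0,\mathbb R)$ satisfies it too.*

*Proof.* The implication (i) ⇒ (ii) follows from Corollary 4.4, and (ii) ⇒ (iii) is immediate.

Suppose that $X$ is not WLD. By Theorem 2.2(ii), either $X$ has a projectional skeleton or it is the dual of a non-Asplund space. In the first case apply Lemma 5.3 and Proposition 5.2, and in the second apply Lemma 5.4. We obtain a bounded family such that every separable subspace misses some $K(t)$.

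The triple of Proposition 5.1 then satisfies the converse $(CC)_A$. Its subtriple on $(X_0,\mathbb R)$ fails this condition for every closed separable $X_0\supseteq X_1$. So (iii) fails. □

We can also identify the density that suffices in general.

**THEOREM 5.6.** (i) *If a dual feasible triple satisfies the converse $(CC)_A$, then every separable pair is contained in an admissible pair of density at most $\mathfrak c$ whose subtriple satisfies it.*

(ii) *In the dual of every non-Asplund space there are a separable subspace $X_1$ and a triple $(f,\delta_{\{0\}},-\ell)$, with $f\ge0$ Lipschitz and convex, that satisfies the converse $(CC)_A$, while its subtriple on $(X_0,\mathbb R)$ fails it for every closed $X_0\supseteq X_1$ of density less than $\mathfrak c$.*

*Proof.* (i) The closed span of a set of cardinality at most $\mathfrak c$ has cardinality at most $\mathfrak c$. Starting above the given pair, construct an increasing chain $(X_\alpha,Y_\alpha)_{\alpha<\omega_1}$ of admissible pairs of cardinality at most $\mathfrak c$. We require that $X_{\alpha+1}$ contain a solution of $(CP_q)$ for every $q\in Y_\alpha$.

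The two unions are closed, because each sequence in them lies in a single member of the chain. On the resulting pair, $\varphi_0$ is the restriction of $\varphi$ and its defining infimum is attained. Since $\varphi$ is lsc, so is $\varphi_0$, and converse duality holds at every shift.

(ii) Combine Lemma 5.4 and Proposition 5.1. □

*Remark* 5.1. In contrast with Theorem 3.1, lower semicontinuity cannot be dropped from Corollary 4.4 in any nonseparable Banach space. With $e$ and $\ell$ as in Proposition 5.1, choose a linearly independent, nonseparable family $(k_t)_{t\in\Delta}$ in $\ker\ell$, and put $z_t:=k_t+te$. Define $f(z_\pi):=\sum_s\pi(s)s^2$, and $f:=+\infty$ outside $\operatorname{co}\{z_t:t\in\Delta\}$.

The triple $(f,\delta_{\{0\}},-\ell)$ satisfies the converse $(CC)_A$. For $t\in\Delta$, the problem $(CP_t)$ has value $t^2$ and the unique solution $z_t$. Let $X_0$ be closed and separable, containing $z_s$ for a dense set of $s\in\Delta$. Then $\operatorname{cl}\varphi_0(t)=t^2$ on $\Delta$, but $X_0$ omits some $z_t$. So $S_0\ne\mathbb R$.

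Some structural hypothesis is needed for the implication (iii) ⇒ (i) of Theorem 5.5. We show this with a version of Pol's ladder space [15].

*Example* 5.1. Let $E\subseteq\omega_1$ be a stationary set of limit ordinals with stationary complement. For $\tau\in E$ choose a cofinal set $L_\tau\subseteq\tau$ of order type $\omega$. For $\lambda\le\omega_1$, let $X_\lambda$ be the closed span in $\ell^\infty(\omega_1)$ of the unit vectors $e_\alpha$, $\alpha<\lambda$, and the characteristic functions $1_{L_\tau}$, $\tau\in E\cap\lambda$. Put $X:=X_{\omega_1}$. The spaces $X_\lambda$, $\lambda<\omega_1$, form a continuous chain of separable subspaces with union $X$. Let $N_\lambda:=\{x\in X:x=0\text{ on }[0,\lambda)\}$.

We first show that statement (ii) of Theorem 5.5 holds for all *separable* $Y$. If $\lambda\notin E$ is a countable limit ordinal, then $L_\tau\cap\lambda$ is finite for $\tau>\lambda$. Multiplication by $1_{[0,\lambda)}$ therefore maps $X$ into $X_\lambda$, and $X=X_\lambda+N_\lambda$.

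Every $u\in X^*$ vanishes on some $N_\lambda$. Otherwise, since elements of $X$ have countable support, $u$ would exceed a fixed positive number on infinitely many disjointly supported unit vectors. This is impossible for the supremum norm.

Apply this to the functionals $u_e$ of section 4, with $C=\operatorname{epi}\Phi$ and with $e$ in countable dense subsets of the spaces $X_\lambda\times Y\times\mathbb R$. We obtain a closed unbounded set of limit ordinals $\lambda$ for which (4.1) holds on $X_\lambda\times Y\times\mathbb R$ with $N=N_\lambda$. Choose such a $\lambda$ outside $E$. By (4.2), every admissible pair $(X_0,Y)$ with $X_0\supseteq X_\lambda$ has $\varphi_0=\varphi$ and $S_0=S$. The separable pairs of this form are a rich family.

Nevertheless, $X$ is not WLD. Suppose that it were, with $G$ as in the definition. By Lemma 4.2, $X=X_\lambda+N(X_\lambda)$ for a closed unbounded set of $\lambda$. Each coordinate functional is nonzero at only countably many points of $G$, so also $N(X_\lambda)\subseteq N_\lambda$ for a closed unbounded set of $\lambda$.

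Choose $\lambda\in E$ in both sets. Then some element of $X_\lambda$ agrees with $1_{L_\lambda}$ on $[0,\lambda)$. But each generator of $X_\lambda$ has support meeting $L_\lambda$ in a finite set, so every element of $X_\lambda$ tends to zero along $L_\lambda$. This is a contradiction.

*Remark* 5.2. Theorem 4.3 applies to all Banach spaces, whereas Theorem 5.5 assumes that $X$ is a dual space or has a projectional skeleton. We do not know whether statement (ii) of Theorem 5.5, with nonseparable $Y$ allowed, forces an arbitrary Banach space to be WLD.
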